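\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lift}{\operatorname{lift}}
\newcommand{\eps}{\varepsilon}
\newcommand{\es}{\varepsilon_{\rm stat}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}

\title{Sharp Sample Size and Noise Dependence of Balanced Gradient Descent
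for Overparameterized Asymmetric Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider gradient descent with a balancing penalty for recovering a
$d_1\times d_2$ matrix of rank $r$ from $n$ noisy measurements, using factors
of width $k\ge r$. With $D=d_1+d_2$, Chen, Zhang and Zhang proved local
$O(1/t)$ convergence to operator-norm error $\kappa\sigma\sqrt{D/n}$ when
$n\gtrsim\kappa^2D\max\{k^2,\sigma^2/\sigma_r^2\}$. Here $\sigma$ is the noise
scale, $\kappa$ the condition number of the target and $\sigma_r$ its smallest
nonzero singular value. For the same model, basin and step size, we prove
\[
 \|L_tR_t^\top-X^\star\|_2\lesssim
 \max\Big\{\frac1{\eta t+1/\sigma_r},\ \sigma\sqrt{\frac Dn}\Big\}
 \qquad\text{when}\qquad n\gtrsim D\max\{k^2,\sigma^2/\sigma_r^2\}.
\]
The condition number disappears, and the noise term has the minimax order. We
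show that $k^2$ is necessary for a bound that is uniform over the basin. For
Gaussian measurements and a balanced starting point independent of the data,
however, $k^2$ can be replaced by $k$ times a squared logarithm. The bound then
holds until a prescribed accuracy, possibly the noise level, is reached, and
its Frobenius version holds at all times.
\end{abstract}

\section{Introduction}

In matrix sensing, a matrix $X^\star\in\R^{d_1\times d_2}$ of rank $r$ is
estimated from the observations
\begin{equation}\label{eq:model}
 y_i=\ip{A_i}{X^\star}+\epsilon_i,\qquad i=1,\dots,n.
\end{equation}
Put $D=d_1+d_2$. Convex methods need $n\asymp rD$ random measurements and reach
the minimax error, whatever the condition number $\kappa$ of $X^\star$
\cite{candesplan}. Gradient descent on a product $LR^\top$ has cheaper
iterations, but its guarantees are weaker.

The gap is wide when the rank is unknown and the factors have $k>r$ columns.
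The loss is then only quartic in the surplus directions. For this setting,
Chen, Zhang and Zhang \cite{chen} recently established a local $O(1/t)$ rate
and showed that the rate is tight. Their theorem requires
$n\gtrsim\kappa^2k^2D$, although the factors have only $kD$ entries, and its
final error is $\kappa$ times the minimax error.

\subsection{The regularized model}

As in \cite{chen}, the objective is
\begin{equation}\label{eq:objective}
 \Phi_n(L,R)=\frac1{2n}\sum_{i=1}^n\big(\ip{A_i}{LR^\top}-y_i\big)^2
 +\frac18\|L^\top L-R^\top R\|_F^2,
\end{equation}
where $L\in\R^{d_1\times k}$ and $R\in\R^{d_2\times k}$. The algorithm is plain
gradient descent with a fixed step size $\eta$. We ask:
\begin{quote}
Which of the factors $\kappa^2$, $k^2$ and $\kappa$ in this guarantee are
really needed?
\end{quote}

\subsection{Results and technical contributions}

\begin{enumerate}
\item \textbf{No condition number.} Theorem~\ref{thm:main} removes $\kappa$
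from both the sample size and the error, with no new hypothesis and no
logarithm. A one-step estimate compares a forcing of order $\sigma_1$ with a
restoring rate of order $\sigma_r$, and so loses $\kappa$. We instead estimate
whole trajectories, in a norm that also measures H\"older continuity in time.

\item \textbf{Sample size nearly linear in the width.} For Gaussian
measurements and a fixed balanced start, Theorem~\ref{thm:gauss} lowers
$\kappa^2k^2D$ to $kD$ times a squared logarithm. The main step is a stability
estimate for trajectories that converge only sublinearly. We write the
difference of two Gram matrices as a multiplicative perturbation, so that it
inherits their $1/t$ decay.

\item \textbf{A matching obstruction.} Proposition~\ref{prop:lower} shows that
the bound fails for some data-dependent balanced start when $n\ll k^2D$. Thus
the width enters quadratically for a worst-case start and, up to logarithms,
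linearly for a fixed one.
\end{enumerate}

\subsection{Related work}

The closest work is \cite{chen}, from which we take the symmetric lifting and
the splitting into positive, negative and null spaces. Its tensor extension
\cite{chentensor} keeps $\kappa$ in the isometry condition and in the error.
For the symmetric model, Zhuo et al.\ \cite{zhuo} state sublinear convergence
with $n\gtrsim\kappa^2kD\log^3D$, again with a factor $\kappa$ in the error.
In the model studied here, Proposition~\ref{prop:lower} rules out such a sample
size for a bound that is uniform over the basin.

For $k=r$, linear convergence in a Frobenius neighborhood is classical
\cite{tu}. St\"oger and Zhu \cite{stogerzhu} introduced virtual sequences to
reach $n\asymp\kappa^2rD$ in the symmetric Gaussian model with a spectral
start. They use step size $O(1/(\kappa\sigma_1))$ and lose a factor $\kappa$ in
the noise term. We use their decoupling device. Their comparison of
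trajectories relies on linear contraction, which is absent when $k>r$.

Other results change the algorithm or the regime. Preconditioning accelerates
convergence for ill-conditioned or overparameterized problems
\cite{lihuang,liu,zhang}. A very small initialization keeps the surplus columns
negligible and gives sample sizes independent of $k$, with an accuracy that
depends on the initial scale \cite{ssx,wind}. Here the surplus part may start at
size comparable to $\sigma_r$. Table~\ref{tab} compares the closest results.

\begin{table}[ht]
\centering\small
\caption{Guarantees for plain gradient descent, with $\es=\sigma\sqrt{D/n}$.
Signal-to-noise conditions are omitted, and $\tau\ge\es$ is a target accuracy.}
\label{tab}
\begin{tabular}{llll}
\toprule
Reference & Setting & Sample size & Final error\\
\midrule
\cite{zhuo} & symmetric, $k\ge r$ & $\kappa^2kD\log^3D$ & $\kappa\sqrt{\log D}\,\es$\\
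\cite{stogerzhu} & symmetric, $k=r$, spectral start & $\kappa^2rD$ & $\kappa\sqrt r\,\es$ (Frobenius)\\
\cite{chen} & asymmetric, $k\ge r$, whole basin & $\kappa^2k^2D$ & $\kappa\es$\\
Theorem~\ref{thm:main} & asymmetric, $k\ge r$, whole basin & $k^2D$ & $\es$\\
Theorem~\ref{thm:gauss} & Gaussian, fixed balanced start & $kD\log^2(2k\sigma_r/\tau)$ & $\tau$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}

The results are stated in Section~\ref{sec:results}. Section~\ref{sec:det}
contains the deterministic analysis, and Section~\ref{sec:prob} the
probabilistic estimates. They are combined in Section~\ref{sec:proof}.
Appendix~\ref{app} supplies the descent estimates behind the Frobenius bound.

\subsection{Notation and standard tools}

The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. We set
$\|B\|_{(2k)}=\max_P\|BP\|_F$, where $P$ ranges over orthogonal projections of
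rank at most $2k$. The upper right $d_1\times d_2$ block of a $D\times D$
matrix $X$ is $X_{12}$. Constants $c,C>0$ may change between lines and depend
only on $K_A$ and $K_\epsilon$ below.

We use three facts from \cite{vershynin}. The sub-Gaussian and sub-exponential
norms satisfy $\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$. By Bernstein's
inequality, an average of $n$ independent centered variables of $\psi_1$-norm
at most $K$ exceeds $CK(\sqrt{x/n}+x/n)$ in modulus with probability at most
$2e^{-x}$. Finally, the unit sphere of $\R^d$ has a $\frac14$-net of size at
most $9^d$, and $\|B\|_2\le2\max|u^\top Bv|$ over such nets, where one may take
$u=v$ for symmetric $B$.

\section{Model and main results}\label{sec:results}

\subsection{Observation model}

Let $X^\star=U^\star\Sigma V^{\star\top}$ be a compact singular value
decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$ and
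$\kappa=\sigma_1/\sigma_r$. We keep the assumptions of \cite{chen}. All $A_i$
and $\epsilon_i$ in \eqref{eq:model} are independent and centered, and for
every fixed $B$,
\[
 \E[\ip{A_i}BA_i]=B,\qquad \|\ip{A_i}B\|_{\psi_2}\le K_A\|B\|_F,\qquad
 \|\epsilon_i\|_{\psi_2}\le K_\epsilon\sigma .
\]
For $k\ge r$, define
\[
 Z_t=\begin{bmatrix}L_t\\R_t\end{bmatrix},\qquad
 Z^\star=\begin{bmatrix}U^\star\\V^\star\end{bmatrix}\Sigma^{1/2},\qquad
 M_+=Z^\star Z^{\star\top},\qquad \es=\sigma\sqrt{D/n}.
\]
The iteration is $Z_{t+1}=Z_t-\eta\nabla\Phi_n(Z_t)$. We call $Z_0$
\emph{balanced} if $L_0^\top L_0=R_0^\top R_0$.

\subsection{Main results}

The local conditions are those of \cite{chen}, with a free radius $\rho$:
\begin{equation}\label{eq:local}
 \|Z_0Z_0^\top-M_+\|_2\le\rho,\qquad 0<\rho\le c\sigma_r,\qquad
 0<\eta\le c/\sigma_1 .
\end{equation}

\begin{theorem}[Uniform guarantee without $\kappa$]\label{thm:main}
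There are $c,C>0$ such that, if $n\ge CD\max\{k^2,\sigma^2/\sigma_r^2\}$, the
following holds with probability at least $1-2e^{-D}$. For all $Z_0,\rho,\eta$
satisfying \eqref{eq:local} and all $t\ge0$,
\begin{equation}\label{eq:rate}
 \|L_tR_t^\top-X^\star\|_2\le\|Z_tZ_t^\top-M_+\|_2
 \le C\max\Big\{\frac1{\eta t+1/\rho},\ \es\Big\}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
If $k=r$, the term $1/(\eta t+1/\rho)$ in Theorem~\ref{thm:main} can be
replaced by $\rho e^{-\eta\sigma_rt/12}$.
\end{corollary}

\begin{theorem}[Sample size nearly linear in $k$]\label{thm:gauss}
There are $c,C>0$ with the following property. Let the $A_i$ have independent
$N(0,1)$ entries, and let $k\le D$. Fix $\rho$, $\eta$ and a balanced $Z_0$,
independently of the data, such that \eqref{eq:local} holds and
$\eta\sigma_r\ge e^{-D}$.
\begin{enumerate}[label=(\alph*)]
\item Let $0<\tau\le\sigma_r$ with $\tau\ge\es$, and put
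$T=\lceil1/(\eta\tau)\rceil$. If
\[
 n\ge CD\max\{k\log^2(2k\sigma_r/\tau),\ \sigma^2/\sigma_r^2\},
\]
then with probability at least $1-3e^{-D}$, \eqref{eq:rate} holds for all
$t\le T$. In particular, $\|L_TR_T^\top-X^\star\|_2\le C\tau$.
\item If $n\ge CD\max\{k\log^2(2k),\sigma^2/\sigma_r^2\}$ and
$\eta\sqrt k\,\es\le c$, then with probability at least $1-3e^{-D}$,
\[
 \|L_tR_t^\top-X^\star\|_F\le
 C\sqrt k\max\Big\{\frac1{\eta t+1/\sigma_r},\ \es\Big\}
 \qquad\text{for all }t\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{proposition}[Uniformity costs $k^2$]\label{prop:lower}
Let $d_1=d_2=d\ge C$, $2\le k\le d\le n$, $X^\star=e_1e_1^\top$ and $\sigma=0$.
Let the $A_i$ have independent $N(0,1)$ entries. For any $\eta,\rho>0$, with
probability at least $1/3$ there is a balanced $Z_0$ such that
\[
 \|Z_0Z_0^\top-M_+\|_2=\rho,\qquad
 \|L_1R_1^\top-X^\star\|_2\ge c\,\eta\rho\,k\sqrt{d/n}.
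\]
\end{proposition}

\begin{remark}
Take $\eta$ and $\rho$ to be small constants in Proposition~\ref{prop:lower}.
Then \eqref{eq:rate} fails at $t=1$ once $n/(k^2D)$ is small, so $k^2$ cannot
be lowered in Theorem~\ref{thm:main}. Theorem~\ref{thm:gauss} includes the case
$r=k$, where the target has $k(D-k)\ge kD/2$ degrees of freedom, so its factor
$kD$ is of the right order. For Gaussian noise, the minimax Frobenius error
over matrices of rank $r$ is of order $\sqrt r\,\es$ \cite{candesplan}.
Truncating an estimator to rank $r$ shows that the order $\es$ cannot be
improved in operator norm.
\end{remark}

\section{Lifted geometry and perturbed dynamics}\label{sec:det}

In this section the sampling error is an arbitrary input sequence. We first
bound one trajectory, and then the distance between two.

\subsection{The lifted recursion}

Set
\[
 \lift(B)=2\begin{bmatrix}0&B\\B^\top&0\end{bmatrix},\qquad
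 J=\diag(I_{d_1},-I_{d_2}),\qquad M_-=JM_+J,\qquad N=M_++M_- .
\]
Then $\lift(X^\star)=M_+-M_-$ and $M_+M_-=0$, and the nonzero eigenvalues of
$M_\pm$ are the $2\sigma_i$. Let $P_\pm$ project onto the ranges of $M_\pm$,
and let $P_0=I-P_+-P_-$. The $(a,b)$ block of $X$ is $P_aXP_b$, and $(0,0)$ is
the \emph{null block}. Define
\[
 \cH B=\frac1n\sum_i\ip{A_i}BA_i-B,\quad W_n=\frac1n\sum_i\epsilon_iA_i,\quad
 \cT X=\lift(\cH X_{12}),\quad W=\lift(W_n).
\]
Write $h=\eta/2$, $\mu=\eta\sigma_r$, $M_t=Z_tZ_t^\top$ and $E_t=M_t-M_+$.
Then $(E_t)_{12}=L_tR_t^\top-X^\star$, and both $E_t$ and $E_t-E_s$ have rank
at most $2k$.

The penalty in \eqref{eq:objective} has gradient $\frac12JM_tJZ_t$, and
$\lift(L_tR_t^\top)=M_t-JM_tJ$. This gives the lifted update of \cite{chen},
\begin{equation}\label{eq:dyn}
 Z_{t+1}=(I-hG_t)Z_t,\qquad G_t=E_t+M_-+\Delta_t,
\end{equation}
with $\Delta_t=\cT E_t-W$. From now until the end of the section, the
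$\Delta_t$ are arbitrary symmetric matrices.

Let $\cD X=h(NX+XN)-h^2M_-XM_-$. This map preserves each block and vanishes on
the null block. In an orthonormal basis where $M_+=\diag(\lambda_i)$ and
$N=\diag(\nu_i)$, let $\cK$ multiply entry $(i,j)$ by
$(\lambda_i+\lambda_j)/(\nu_i+\nu_j)$, with $0/0=0$. Then
$\cD\cK X=h(M_+X+XM_+)$. Put $B_t=E_t+\Delta_t$. Expanding
$M_{t+1}=(I-hG_t)M_t(I-hG_t)$ gives
\begin{align}
 E_{t+1}&=E_t-\cD(E_t+\cK\Delta_t)+hQ_t,\label{eq:rec}\\
 Q_t&=-(B_tE_t+E_tB_t)+h(B_tM_tB_t+B_tE_tM_-+M_-E_tB_t).\notag
\end{align}
Let primes denote a second trajectory. If $h\sigma_1\le1$ and
$E_t,\Delta_t,E_t',\Delta_t'$ have operator norm at most $b\le\sigma_1$, then
\begin{equation}\label{eq:Q}
 \|Q_t\|_2\le Cb^2,\qquad
 \|Q_t-Q_t'\|_F\le Cb\big(\|E_t-E_t'\|_F+\|\Delta_t-\Delta_t'\|_{(2k)}\big).
\end{equation}
The second bound follows by telescoping, since every $B_t$ in $Q_t$ is adjacent
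to a matrix of rank at most $2k$.

\subsection{Estimates for the linear part}

The first lemma is a form of the classical bound for triangular truncation
\cite{kp}.

\begin{lemma}\label{lem:mult}
Let $a_0,\dots,a_{m-1}>0$ and $a_j'\ge0$. Entrywise multiplication by
$a_i/(a_i+a_j')$ increases the operator norm by a factor of at most
$\lceil\log_2(m+1)\rceil$.
\end{lemma}

\begin{proof}
The multiplier is $\mathbb P(a_i\chi>a_j'\chi')$ for independent standard
exponential $\chi,\chi'$. Order the $a_i$ decreasingly. The multiplier is then
an average of masks $\mathbf 1\{i<n_j\}$ with $n_j\in\{0,\dots,m\}$. Split such
a mask according to the leading binary digit in which $i$ and $n_j$ differ.
Each piece consists of rectangles with disjoint rows and disjoint columns, so
it does not increase the operator norm.
\end{proof}

For symmetric $X$, put $\|X\|_\sharp=\max\{\|X\|_2,\|\cK X\|_2\}$. On the
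$(+,-)$ block and its transpose, $\cK$ is a multiplier as in
Lemma~\ref{lem:mult}. It is the identity on the other blocks with an index
$+$, and zero elsewhere. Hence
\begin{equation}\label{eq:K}
 \|\cK X\|_F\le2\|X\|_{(2k)},\qquad
 \|X\|_\sharp\le\min\big\{\|X\|_F,\ 2\|X\|_{(2k)},\ C\log(2r)\|X\|_2\big\}.
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $4h\sigma_1\le1$ and $\cP=I-\cD$. On each non-null block, equipped with
either $\|\cdot\|_2$ or $\|\cdot\|_F$, we have $\|\cP\|\le1-\mu$ and
$\|\cD\cP^j\|\le2/(j+1)$ for $j\ge0$.
\end{lemma}

\begin{proof}
If $0\preceq H\preceq I$, then $\|(I-H)H^i\|_2\le1/(i+1)$. On the $(-,-)$
block, take $H=I-hM_-$. Then $\cP X=HXH$ and $\cD X=(I-H)X+HX(I-H)$, which gives
both claims.

On the other blocks, take $H=I-2hN$, so that $\cP X=\frac12(HX+XH)$. The first
claim holds because $H\preceq(1-2\mu)I$ on the ranges of $P_\pm$. For the
second, $\cP^jX=\E[H^iXH^{j-i}]$ with $i$ binomial$(j,\frac12)$, and
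$\E[1/(i+1)]\le2/(j+1)$.
\end{proof}

Fix $\rho>0$ and $\eps\ge0$, and assume
\begin{equation}\label{eq:small}
 \|E_0\|_2\le\rho,\qquad \rho+\eps\le c_0\sigma_r,\qquad \eta\sigma_1\le c_0 .
\end{equation}
All other constants in this section are absolute and do not depend on $c_0$,
which is chosen small enough at the end. Put
\[
 b_t=\frac1{\eta t+1/\rho}+\eps,\qquad \theta_t=\mu+\frac1{t+1}.
\]
For $s\le t$ we have $b_s\le(1+\mu(t-s))b_t$, and so
\begin{equation}\label{eq:slow}
 b_t\le b_s\le12e^{\mu(t-s)/12}b_t .
\end{equation}
For a sequence $x$ in a normed space, let $[x]_T$ be the least $K$ such that
\[
 \|x_t\|\le Kb_t,\qquad \|x_t-x_s\|\le Kb_s\sqrt{\theta_t(t-s)}
 \qquad(0\le s\le t\le T).
\]
A further subscript names the norm, as in $[x]_{2,T}$ or $[x]_{\sharp,T}$.
Since $\min\{2,u\}\le2\sqrt u$,
\begin{equation}\label{eq:lip}
 \|x_t\|\le Kb_t\ \ (t\le T)\quad\text{and}\quad
 \|x_{t+1}-x_t\|\le K\mu b_t\ \ (t<T)\quad\Longrightarrow\quad[x]_T\le2K .
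\end{equation}

The next lemma removes the condition number. It is a weighted discrete version
of maximal H\"older regularity for analytic semigroups; see \cite{lunardi} for
the classical theory.

\begin{lemma}\label{lem:maxreg}
In a block and norm as in Lemma~\ref{lem:kernel}, let
$x_{t+1}=x_t-\cD(x_t-f_t)+q_t$ for $t\le T$. If $\|x_0\|\le Kb_0$, $[f]_T\le K$
and $\|q_t\|\le K\mu b_t$ for $t\le T$, then $[x]_{T+1}\le C_1K$ for an
absolute constant $C_1$.
\end{lemma}

\begin{proof}
Take $K=1$. Splitting $\cP^j$ into three nearly equal powers gives
$\|\cD^i\cP^j\|\le C(j+1)^{-i}e^{-\mu j/3}$ for $i=0,1,2$. As
$I-\cP^m=\sum_{l<m}\cD\cP^l$, it follows for $i=0,1$ that
\[
 \|(I-\cP^m)\cD^i\cP^j\|\le
 C\min\Big\{1,\frac m{j+1}\Big\}(j+1)^{-i}e^{-\mu j/3}.
\]
Let $g_{t,j}=\cP^j\big(\cD(f_{t-j}-f_t)+q_{t-j}\big)$. By \eqref{eq:slow} and
$\mu e^{-\mu j/8}\le C\sqrt{\mu/(j+1)}$,
\begin{equation}\label{eq:g}
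 \|g_{t,j}\|\le Cb_te^{-\mu j/8}\sqrt{\frac{\theta_t}{j+1}},\qquad
 \|(I-\cP^m)g_{t,j}\|\le
 Cb_t\min\Big\{1,\frac m{j+1}\Big\}\sqrt{\frac{\theta_t}{j+1}} .
\end{equation}
Unrolling the recursion gives, for $s\le t\le T$,
\begin{equation}\label{eq:duhamel}
 x_{t+1}-f_t=\cP^{t+1-s}(x_s-f_t)+\sum_{j=0}^{t-s}g_{t,j}.
\end{equation}
Now $\sum_{j\le t}e^{-\mu j/8}(j+1)^{-1/2}\le
C\min\{\sqrt{t+1},\mu^{-1/2}\}\le C\theta_t^{-1/2}$. Taking $s=0$ therefore
yields $\|x_{t+1}\|\le Cb_{t+1}$.

For the increments, put $m=t+1-s\ge1$. If $m\ge s$, then
$\theta_{t+1}m\ge\frac14$ and the bound just proved suffices. If $m<s$, then
$\theta_t\le\theta_{s-1}\le2\theta_{t+1}$. Two applications of
\eqref{eq:duhamel} give
\[
 x_{t+1}-x_s=\sum_{j<m}g_{t,j}
 +(I-\cP^m)\Big[(f_t-f_{s-1})-\cP^s(x_0-f_{s-1})-\sum_{j<s}g_{s-1,j}\Big].
\]
The first two contributions are at most $Cb_s\sqrt{\theta_tm}$, and the third
is at most $Cb_sm/s$. By \eqref{eq:g}, the fourth is at most
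$Cb_s\sqrt{\theta_{s-1}m}$. Each is bounded by $Cb_s\sqrt{\theta_{t+1}m}$.
\end{proof}

\subsection{Decay of one trajectory}

\begin{proposition}\label{prop:one}
There is an absolute constant $K_1$ such that, under \eqref{eq:small},
$[\Delta]_{\sharp,T}\le2$ implies $[E]_{2,T+1}\le K_1$.
\end{proposition}

\begin{proof}
Take $K_1=16C_1+8$ and $Y_t=P_0E_tP_0=P_0M_tP_0\succeq0$. We show by induction
that $[E]_{2,t}\le K_1$ and $\|Y_t\|_2\le4b_t$. Both hold at $t=0$. Suppose
they hold up to some $t\le T$.

By \eqref{eq:Q}, $h\|Q_s\|_2\le ChK_1^2b_s^2\le\mu b_s$ for $s\le t$. Apply
Lemma~\ref{lem:maxreg} to \eqref{eq:rec}, with $f$ a block of $-\cK\Delta$.
Each of the eight non-null blocks of $E$ then has
$[\,\cdot\,]_{2,t+1}\le2C_1$.

For the null block, use $B_tE_t+E_tB_t=B_t^2+E_t^2-\Delta_t^2$ and
$hB_tM_tB_t\preceq B_t^2$. These give
\[
 Y_{t+1}=Y_t+hP_0Q_tP_0\preceq Y_t-hP_0(E_t^2-\Delta_t^2)P_0
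 \preceq Y_t-hY_t^2+4hb_t^2P_0 .
\]
The map $y\mapsto y-hy^2$ increases on $[0,4b_t]$, and
$b_{t+1}\ge b_t-2hb_t^2$. Hence $\|Y_{t+1}\|_2\le4b_t-12hb_t^2\le4b_{t+1}$.
By \eqref{eq:lip}, $[Y]_{2,t+1}\le8$. Summing the nine blocks closes the
induction.
\end{proof}

\subsection{Stability of two trajectories}

Balancedness is used only in the next lemma. It keeps the column space of $Z_t$
away from the negative space, even along very small singular directions.

\begin{lemma}\label{lem:cone}
Assume \eqref{eq:small} and $[\Delta]_{\sharp,T}\le2$, and let $Z_0$ be
balanced. There is an absolute constant $K_2$ such that
$\|M_-^{1/2}z\|\le K_2b_t\sigma_r^{-1/2}\|z\|$ for all $t\le T$ and all $z$ in
the range of $Z_t$.
\end{lemma}

\begin{proof}
Fix $a\in\R^k$ and let $z_t=Z_ta$. Since $Z_0^\top JZ_0=0$, we have
$(M_-+JE_0J)z_0=JM_0Jz_0=0$. Thus $\|M_-z_0\|\le b_0\|z_0\|$, and the claim
holds at time $0$ with constant $1$.

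Suppose the claim holds up to time $t<T$. For $s\le t$,
Proposition~\ref{prop:one} gives
\[
 \ip{z_{s+1}}{z_s}\ge\big(1-h(K_1+2)b_s-hK_2^2b_s^2/\sigma_r\big)\|z_s\|^2
 \ge e^{-\mu/6}\|z_s\|^2 .
\]
With \eqref{eq:slow}, this yields
$b_{t-j}\|z_{t-j}\|\le Ce^{\mu j/4}b_{t+1}\|z_{t+1}\|$. By \eqref{eq:dyn},
\[
 M_-^{1/2}z_{t+1}=(I-hM_-)^{t+1}M_-^{1/2}z_0
 -h\sum_{j=0}^tM_-^{1/2}(I-hM_-)^jB_{t-j}z_{t-j}.
\]
Also $\|M_-^{1/2}(I-hM_-)^j\|_2\le C(h(j+1))^{-1/2}e^{-\mu j/2}$. Therefore
\[
 \|M_-^{1/2}z_{t+1}\|\le
 C\big(\sigma_r^{-1/2}+K_1\sqrt{h/\mu}\big)b_{t+1}\|z_{t+1}\|,
\]
where $C$ does not depend on $K_2$. Since $h/\mu=1/(2\sigma_r)$, we can take
$K_2=1+C(1+K_1)$.
\end{proof}

\begin{proposition}\label{prop:two}
Assume \eqref{eq:small}. Let $Z,Z'$ solve \eqref{eq:dyn} with inputs
$\Delta,\Delta'$, from the same balanced $Z_0$. Put $\xi=\Delta-\Delta'$, and
suppose that $[\Delta]_{\sharp,T}$, $[\Delta']_{\sharp,T}$ and $[\xi]_{(2k),T}$
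are at most $2$. Then
\[
 [E-E']_{F,T+1}\le Ce^{CS},\qquad\text{where}\quad
 S=h\sum_{t=0}^T\beta_t,\quad
 \beta_t=\|\Delta_t\|_2+\|\xi_t\|_{(2k)}+\frac{b_t^2}{\sigma_r}.
\]
\end{proposition}

The triangle inequality and Proposition~\ref{prop:one} give only $C\sqrt k$.
Removing this $\sqrt k$ is what saves a factor $k$ in the sample size.

\begin{proof}
Let $X_t=E_t-E_t'=M_t-M_t'$. We construct $D\times D$ matrices such that
\begin{equation}\label{eq:rep}
 X_t=\Gamma_tM_t'+M_t\tilde\Gamma_t^\top,\qquad \Gamma_0=\tilde\Gamma_0=0,
\end{equation}
and bound $\gamma_t=(\|\Gamma_t\|_F^2+\|\tilde\Gamma_t\|_F^2)^{1/2}$. In Steps
1--3, fix $t\le T$, omit this index, and write $H=I-hG$ and $H'=I-hG'$.

\emph{Step 1: an exact identity.} Since $G-G'=X+\xi$,
\[
 X_{t+1}=HXH'-hHM(X+\xi)-h(X+\xi)M'H'.
\]
Insert \eqref{eq:rep} and use $H+hG=H'+hG'=I$. This gives
$X_{t+1}=\Theta M'H'+HM\tilde\Theta^\top$, where
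\begin{align*}
 \Theta&=H(I-hM)\Gamma-h\Gamma M'-h^2GM\tilde\Gamma^\top-h\xi,\\
 \tilde\Theta&=H'(I-hM')\tilde\Gamma-h\tilde\Gamma M-h^2G'M'\Gamma^\top-h\xi .
\end{align*}

\emph{Step 2: restoring the form \eqref{eq:rep}.} For $z$ in the range of $Z$,
Lemma~\ref{lem:cone} and $\|E\|_2\le K_1b$ give
\begin{align*}
 \|Hz\|^2&\ge\|z\|^2-2h\ip z{Ez}-Ch\beta\|z\|^2,\\
 \|(I+hE)^{-1}z\|^2&\le\|z\|^2-2h\ip z{Ez}+Ch\beta\|z\|^2 .
\end{align*}
Define $O$ by $OHZ=(I+hE)^{-1}Z$ on the range of $HZ$, and by zero on its
orthogonal complement. Then $O$ has rank at most $k$ and
$\|O\|_2\le1+Ch\beta$. Define $O'$ likewise, noting that
$\|\Delta'\|_2\le\beta$. Then \eqref{eq:rep} holds at time $t+1$ with
\[
 \Gamma_{t+1}=\Theta(I+hE')O',\qquad \tilde\Gamma_{t+1}=\tilde\Theta(I+hE)O .
\]
Because $O$ and $O'$ have rank at most $k$, the terms $-h\xi$ contribute at
most $Ch\|\xi\|_{(2k)}$ to $\gamma_{t+1}$.

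\emph{Step 3: growth of $\gamma$.} Let $\cL$ be the linear map
$(\Gamma,\tilde\Gamma)\mapsto(\Theta(I+hE'),\tilde\Theta(I+hE))$ with the terms
$-h\xi$ deleted. Write $\cL=\cL_0+\cL_1$, where $\cL_0$ acts on each component
by $\Gamma\mapsto\Gamma-hN\Gamma-h\Gamma M_+$. This is the value of $\cL$ at
$E=E'=\Delta=\Delta'=0$, so $\|\cL_1\|\le Chb$ for the Frobenius norm on pairs.

The map $\cL_0$ is self-adjoint. It is the identity on the space $\mathcal V$
of pairs whose components satisfy $\Gamma=P_0\Gamma$ and $\Gamma M_+=0$. On
$\mathcal V^\perp$ its norm is at most $1-\mu$. For
$v_0=(\Gamma,\tilde\Gamma)\in\mathcal V$, we have $M\Gamma=E\Gamma$,
$\Gamma M'=\Gamma E'$ and $M\tilde\Gamma^\top=E\tilde\Gamma^\top$. Also
$P_0G=P_0(E+\Delta)$. The two terms $\pm h\Gamma E'$ cancel, so $P_0$ times the
first component of $\cL v_0$ equals
\[
 \Gamma-hP_0(2E+\Delta)P_0\Gamma
\]
up to a Frobenius error $Ch^2b^2\|v_0\|$. The second component is analogous.
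Since $P_0EP_0$ and $P_0E'P_0$ are positive semidefinite, we obtain
$\ip{v_0}{\cL_1v_0}\le Ch\beta\|v_0\|^2$.

For $v=v_0+v_1$ with $v_1\in\mathcal V^\perp$, it follows that
\[
 \|\cL v\|^2\le\|v\|^2-\mu\|v_1\|^2+Chb\|v_1\|\|v\|+Ch\beta\|v\|^2
 \le(1+Ch\beta)\|v\|^2,
\]
because $h^2b^2/\mu\le h\beta$. Together with Step 2, this gives
$1+\gamma_{t+1}\le(1+Ch\beta_t)(1+\gamma_t)$. Hence $\gamma_t\le e^{CS}$ for
$t\le T+1$.

\emph{Step 4: conclusion.} Since $M_t'P_0=E_t'P_0$ and $P_0M_t=P_0E_t$,
\eqref{eq:rep} gives
\[
 \|P_0X_tP_0\|_F\le2K_1e^{CS}b_t .
\]
Let $x=[X]_{F,T+1}$. By \eqref{eq:rec} and \eqref{eq:Q},
\[
 X_{t+1}=X_t-\cD(X_t+\cK\xi_t)+q_t,\qquad \|q_t\|_F\le Cc_0(x+2)\mu b_t .
\]
Moreover, $[\cK\xi]_{F,T}\le4$ by \eqref{eq:K}. Apply Lemma~\ref{lem:maxreg} to
the non-null blocks and \eqref{eq:lip} to the null block. This gives
$x\le Ce^{CS}+Cc_0x$, and the last term is absorbed when $c_0$ is small.
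\end{proof}

\section{Empirical perturbations}\label{sec:prob}

\subsection{Uniform control}

\begin{lemma}\label{lem:conc}
There is $C_2\ge1$ with the following property. Put $\delta=C_2\sqrt{kD/n}$ and
$\eps=C_2\es$, and suppose $\delta\le1$. With probability at least
$1-2e^{-D}$, we have $\|W\|_\sharp\le\eps/4$ and
\begin{equation}\label{eq:rip}
 |\ip{\cH B}{B'}|\le\tfrac\delta2\|B\|_F\|B'\|_F
 \qquad\text{for all $B,B'$ of rank at most }5k .
\end{equation}
On this event, all symmetric $X,Y$ of rank at most $4k$ satisfy
\begin{equation}\label{eq:ripT}
 |\ip{\cT X}Y|\le\delta\|X\|_F\|Y\|_F,\qquad
 \|\cT X\|_{(2k)}\le\delta\|X\|_F .
\end{equation}
\end{lemma}

\begin{proof}
We use the restricted isometry theorem \cite[Example~5.7]{dirksen}. If
$0<\delta'<1$ and $n\ge CK_A^4qD/\delta'^2$, then with probability at least
$1-e^{-D}$, $|\ip{\cH B}B|\le\delta'\|B\|_F^2$ for all $B$ of rank at most $q$.
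Taking $q=\min\{10k,d_1,d_2\}$ and polarizing gives \eqref{eq:rip}.

The first bound in \eqref{eq:ripT} follows from
$\ip{\cT X}Y=4\ip{\cH X_{12}}{Y_{12}}$. For the second, apply it to
$Y=\frac12((\cT X)P+P(\cT X))$, where $P$ is a projection of rank at most $2k$.

Since $\cK$ is self-adjoint, $\|W\|_\sharp\le2\max_V|\ip WV|$. Here $V$ ranges
over $uu^\top$ and $\cK(uu^\top)$, with $u$ in a $\frac14$-net. These are at
most $2\cdot9^D$ fixed matrices with $\|V\|_F\le1$. Bernstein's inequality for
$\ip WV=\frac4n\sum_i\epsilon_i\ip{A_i}{V_{12}}$ and a union bound complete the
proof.
\end{proof}

From here on, $\eps$ in the definition of $b_t$ has the value given in
Lemma~\ref{lem:conc}.

\subsection{Decoupling for Gaussian measurements}

We adapt the virtual sequences of \cite{stogerzhu}. Let $\mathcal N$ be the set
of matrices $w=uv^\top$, with $u$ and $v$ in $\frac14$-nets of the two unit
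spheres, so that $|\mathcal N|\le9^D$. For $w\in\mathcal N$, let
$\pi B=B-\ip Bww$, and set
\[
 \cT^wX=\lift(\pi\cH\pi X_{12}),\qquad W^w=\lift(\pi W_n).
\]
Let $Z^w$ solve \eqref{eq:dyn} from $Z_0$, with input
$\Delta_t^w=\cT^wE_t^w-W^w$. Define $\zeta_t^w=\cT E_t-\cT^wE_t^w$.

\begin{lemma}\label{lem:virtual}
Let the $A_i$ be standard Gaussian, let $Z_0$ and $\eta$ be fixed, and let
$T\le e^{2D}$. On the event of Lemma~\ref{lem:conc}, outside a further event of
probability $e^{-D}$, we have for all $t\le T$
\[
 [\cT E]_{2,t}+\max_w[\zeta^w]_{(2k),t}
 \le C\delta\Big([E]_{2,t}+\max_w[E-E^w]_{F,t}\Big).
\]
\end{lemma}

\begin{proof}
Let $X$ be $E_t$ or $E_t-E_s$, where $s\le t\le T$, and let $X^w$ be the same
expression in $E^w$. The sequence $Z^w$ depends only on
$(\pi A_i,\epsilon_i)_i$. It is therefore independent of the standard normal
variables $\ip{A_i}w$. Conditionally on $(\pi A_i,\epsilon_i)_i$, the variable
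\[
 \ip{\cH\pi X^w_{12}}w=\frac1n\sum_i\ip{A_i}w\ip{\pi A_i}{X^w_{12}}
\]
is centered normal with variance $n^{-2}\sum_i\ip{A_i}{\pi X^w_{12}}^2$. There
are at most $e^{CD}$ choices of $(w,s,t)$. So, outside an event of probability
$e^{-D}$, each of these variables is within $C\sqrt D$ conditional standard
deviations of zero. By \eqref{eq:rip}, it is then at most
$C\sqrt{D/n}\,\|X^w\|_F\le C\delta\|X^w\|_2$ in modulus.

Now write $X_{12}=(X-X^w)_{12}+\pi X_{12}^w+\ip{X_{12}^w}ww$. Apply
\eqref{eq:rip} to the first and third terms, use
$\|X^w\|_2\le\|X\|_2+\|X-X^w\|_F$, and maximize over $\mathcal N$. This gives
\begin{equation}\label{eq:dec}
 \|\cT X\|_2\le C\delta\big(\|X\|_2+\max_w\|X-X^w\|_F\big).
\end{equation}
Next, for all $B,B'$,
\[
 \ip{(\cH-\pi\cH\pi)B}{B'}=\ip{\cH B}w\ip w{B'}+\ip Bw\ip{\cH w}{\pi B'}.
\]
Testing against $B'$ of rank at most $4k$, as in the proof of \eqref{eq:ripT},
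yields $\|(\cT-\cT^w)X\|_{(2k)}\le C(\|\cT X\|_2+\delta\|X\|_2)$. Since $\pi$
raises the rank by at most one, \eqref{eq:ripT} also holds for $\cT^w$. Hence
\[
 \|\cT X-\cT^wX^w\|_{(2k)}\le
 C(\|\cT X\|_2+\delta\|X\|_2)+\delta\|X-X^w\|_F .
\]
Combine this with \eqref{eq:dec}, and divide by the weights that define
$[\,\cdot\,]_t$.
\end{proof}

\subsection{A data-dependent starting point}

We align the surplus columns with the sampling error. A similar alignment is
used in \cite{stogerzhu} to show the limits of uniform concentration.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $g_i=(A_i)_{11}$, let $\bar A_i$ be $A_i$ without its first row and column,
and put $B=\frac1n\sum_ig_i\bar A_i$. Given $g$, the matrix $B$ has independent
$N(0,\|g\|^2/n^2)$ entries. For large $d$, standard Gaussian bounds give
$\|B\|_F^2\ge cd^2/n$ and $\|B\|_2\le C\sqrt{d/n}$ with probability at least
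$2/3$.

Let $U$ and $V$ contain the top $k-1$ left and right singular vectors of $B$.
On this event,
\[
 a:=\frac\rho2\ip B{UV^\top}
 \ge\frac\rho2\cdot\frac{k-1}{d-1}\cdot\frac{\|B\|_F^2}{\|B\|_2}
 \ge c\rho k\sqrt{d/n}.
\]
Take $L_0=\diag(1,\sqrt{\rho/2}\,U)$ and $R_0=\diag(1,-\sqrt{\rho/2}\,V)$. This
point is balanced, so the penalty has zero gradient there, and
$\|E_0\|_2=\rho$. For some vectors $p$ and $q$,
\[
 \frac1n\sum_i\ip{A_i}{L_0R_0^\top-X^\star}A_i
 =\begin{bmatrix}-a&p^\top\\q&*\end{bmatrix},
 \qquad
 (L_1R_1^\top)_{11}=(1+\eta a)^2-\frac{\eta^2\rho}2\,p^\top VU^\top q .
\]
Changing the sign of every $(A_i)_{1j}$ with $j\ge2$ preserves the law of the
data. It fixes $B$ and $q$ and negates $p$. Given $B$, we thus have
$p^\top VU^\top q\le0$ with probability at least $1/2$. In that case
$(L_1R_1^\top-X^\star)_{11}\ge2\eta a$.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proof}

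We work on the event of Lemma~\ref{lem:conc}. Conditions \eqref{eq:local} and
$n\ge CD\sigma^2/\sigma_r^2$ imply \eqref{eq:small}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $[E]_{2,0}\le1$. Suppose $[E]_{2,t}\le K_1$. For symmetric $X$ of rank
at most $2k$, \eqref{eq:K} and \eqref{eq:ripT} give
$\|\cT X\|_\sharp\le2\delta\sqrt{2k}\,\|X\|_2$. The matrix $W$ does not depend
on time, so
\[
 [\Delta]_{\sharp,t}\le1+2\delta\sqrt{2k}\,K_1\le2
\]
when $n\ge Ck^2D$. Proposition~\ref{prop:one} gives $[E]_{2,t+1}\le K_1$. By
induction, $\|E_t\|_2\le K_1b_t$ for all $t$, which is \eqref{eq:rate}. The
event does not depend on $Z_0$, $\rho$ or $\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Use $b_t=\rho e^{-\mu t/12}+\eps$, which also satisfies \eqref{eq:slow}. In the
preceding proof, the form of $b_t$ was otherwise needed only for the bound
$\|Y_{t+1}\|_2\le4b_{t+1}$ in Proposition~\ref{prop:one}. At that point the
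non-null blocks of $E_{t+1}$ are already bounded by $K_1b_{t+1}$. So the
$(+,+)$ block of $M_{t+1}$ is at least $\sigma_rP_+$. As $M_{t+1}$ has rank at
most $r$, the Schur complement of this block vanishes. Hence
$\|Y_{t+1}\|_2\le K_1^2b_{t+1}^2/\sigma_r\le4b_{t+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(a)]
Put $\ell=\log(2k\sigma_r/\tau)\ge\log(2r)$. We prove
\begin{equation}\label{eq:goal}
 [E]_{2,T}\le K_1,\qquad [\Delta]_{\sharp,T}\le2 .
\end{equation}
If $\ell^2\ge k$, the proof of Theorem~\ref{thm:main} applies. Otherwise
$\ell\le D$ and $T\le2\sigma_r/(\mu\tau)\le e^{2D}$, so we may use
Lemma~\ref{lem:virtual}.

We have $\eta(T+1)\eps\le3C_2$, together with
$\eta\sum_{t\le T}(\eta t+1/\rho)^{-1}\le C\ell$ and
$\eta\sum_t(\eta t+1/\rho)^{-2}\le2\rho$. Therefore
\[
 h\sum_{t\le T}\Big(\frac{b_t}\ell+\eps+\frac{b_t^2}{\sigma_r}\Big)\le S_0
\]
for a constant $S_0$. Let $K_3$ be the bound of Proposition~\ref{prop:two} at
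$S=S_0$. We show by induction that
\begin{equation}\label{eq:ind}
 [E]_{2,t}\le K_1,\qquad \max_w[E-E^w]_{F,t}\le K_3 .
\end{equation}

This is clear at $t=0$. Suppose it holds at some $t\le T$. By
Lemma~\ref{lem:virtual},
\[
 [\cT E]_{2,t}+\max_w[\zeta^w]_{(2k),t}\le C\delta(K_1+K_3)\le c_1/\ell,
\]
where $c_1$ can be made as small as needed because $n\ge CkD\ell^2$. Also
$\|W-W^w\|_F\le\sqrt2\|W\|_2\le\eps/2$. Now use \eqref{eq:K} and the identities
\[
 \Delta=\cT E-W,\qquad \Delta^w=\cT E-\zeta^w-W^w,\qquad
 \xi^w:=\Delta-\Delta^w=\zeta^w-(W-W^w).
\]
They show that $[\Delta]_{\sharp,t}$, $[\Delta^w]_{\sharp,t}$ and
$[\xi^w]_{(2k),t}$ are at most $2$, and that
\[
 \|\Delta_s\|_2+\|\xi_s^w\|_{(2k)}\le b_s/\ell+\eps\qquad(s\le t).
\]
Thus Propositions~\ref{prop:one} and~\ref{prop:two} apply, with $S\le S_0$, and
give \eqref{eq:ind} at $t+1$. This proves \eqref{eq:goal}, and hence part (a).
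\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(b)]
Take $\tau=\max\{\es,\sigma_r/(6400k)\}$. Then $\ell\le C\log(2k)$, so
\eqref{eq:goal} holds. This proves the claim for $t\le T$, and
$T\ge1/\mu\ge2$. For later times we use $u_t$, $\phi_t$, $\psi_t$ and
Lemma~\ref{lem:descent} from Appendix~\ref{app}. It suffices to show that
\begin{equation}\label{eq:u}
 u_t\le Ck\big((\eta t)^{-2}+\eps^2\big)\qquad(t\ge2).
\end{equation}

Let $t_*\le\infty$ be the first time at which $u_t\le4C_3k\eps^2$. Set
$t_1=\min\{t_*,T\}$ if $\tau=\es$, and $t_1=t_*$ otherwise. We claim that the
hypotheses of Lemma~\ref{lem:descent}(ii) and (iii) hold for every $t<t_1$. As
long as they have held,
\begin{equation}\label{eq:psi}
 \psi_{t+1}\le\psi_t-\frac h4u_t\le\psi_t-\frac h{16k}\psi_t^2,
 \qquad\text{and hence}\qquad \psi_{t+1}\le\frac{32k}{\eta(t+1)} .
\end{equation}
For $t\le T$, the hypotheses follow from \eqref{eq:goal}. For $T<t<t_1$,
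\eqref{eq:psi} gives $\psi_t\le32k\tau=\sigma_r/200$. Then
$\|E_t\|_F\le2\sqrt{2\sigma_1\psi_t}+\psi_t\le\sigma_1$ and
$\|\Delta_t\|_2\le\delta\sigma_1+\eps$. The claim follows by induction.

Let $2\le t\le t_1$, and sum the first inequality of \eqref{eq:psi} from
$\lfloor t/2\rfloor$ to $t-1$. Some $s<t$ then has $u_s\le Ck/(\eta t)^2$.
Since $\phi_t\le\phi_s$, Lemma~\ref{lem:descent}(i) gives \eqref{eq:u}.

If $t_1<\infty$, then $\phi_{t_1}\le Ck\eps^2$. This follows from the
definition of $t_*$ if $t_1=t_*$, and otherwise from \eqref{eq:u} at
$T\ge1/(\eta\es)$. Whenever $\phi_t\le\phi_{t_1}$, part (i) of the lemma gives
$u_t\le Ck\eps^2$, so that $\|E_t\|_2+\|\Delta_t\|_2\le C\sqrt k\,\eps$.
Because $\eta\sqrt k\,\es\le c$, part (ii) then gives $\phi_{t+1}\le\phi_t$.
By induction, \eqref{eq:u} holds for all $t\ge t_1$ as well.
\end{proof}

\begin{remark}[Obtaining a starting point]
On an independent batch of size $n$, let $\widehat X$ be a best rank-$k$
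approximation of $\frac1n\sum_iy_iA_i$. Let $Z_0$ be the balanced factor given
by its singular value decomposition. Bernstein's inequality and a net give
$\|\widehat X-X^\star\|_2\le C(\|X^\star\|_F+\sigma)\sqrt{D/n}$ with
probability at least $1-e^{-D}$.

The matrices $M_0$ and $M_+$ are the positive parts of $\lift(\widehat X)$ and
$\lift(X^\star)$. In the two eigenbases, $E_0$ is an entrywise multiple of
$\lift(\widehat X-X^\star)$. On each of the four sign blocks, the multiplier is
$0$, $1$, or as in Lemma~\ref{lem:mult}. Hence
$\|E_0\|_2\le C\log(2k)\|\widehat X-X^\star\|_2$, and this start is admissible
once $n\ge CD\log^2(2k)(\|X^\star\|_F^2+\sigma^2)/\sigma_r^2$. The conditioning
of $X^\star$ thus enters the sample size only through the initializer.
\end{remark}

\section{Conclusion}

The local guarantee for balanced gradient descent needs no condition number,
either in the sample size or in the statistical error. Its $k^2$ dependence is
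necessary for a bound that is uniform over the basin. For Gaussian data and a
fixed balanced start, it falls to $k$ up to logarithms.

At this smaller sample size, we control the operator norm only until the target
accuracy is reached, and the Frobenius norm afterwards. We do not know whether
the operator-norm bound persists for all time, or whether
Theorem~\ref{thm:gauss} extends to unbalanced starts and non-Gaussian designs.

\appendix
\section{Descent estimates}\label{app}

The argument follows the Procrustes analysis of \cite{tu}, adapted to $k>r$ and
to an operator-norm neighborhood. With $O$ ranging over orthogonal $k\times k$
matrices, define
\begin{gather*}
 u_t=\|E_t\|_F^2+\ip{M_-}{M_t},\qquad
 \psi_t=\min_O\|Z_tO-[Z^\star,0]\|_F^2,\\
 \phi_t=\tfrac12\ip{E_t}{E_t+\cT E_t}+\ip{M_-}{M_t}-\ip W{E_t}.
\end{gather*}

\begin{lemma}\label{lem:descent}
Let $\delta$ and $\eta\sigma_1$ be below a small absolute constant. On the
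event of Lemma~\ref{lem:conc}, the following hold for some constant $C_3$.
\begin{enumerate}[label=(\roman*)]
\item $u_t/4-Ck\eps^2\le\phi_t\le u_t+Ck\eps^2$.
\item If $\eta(\sigma_1+\|E_t\|_2+\|\Delta_t\|_2)\le1/9$, then
$\phi_{t+1}\le\phi_t$.
\item If $\min\{\|E_t\|_2,\psi_t\}\le\sigma_r/200$, then $\psi_t^2\le4ku_t$ and
$\psi_{t+1}\le\psi_t-\frac h2u_t+C_3hk\eps^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $t$. Part (i) follows from \eqref{eq:ripT},
$\ip{M_-}M\ge0$ and $|\ip WE|\le\sqrt{2k}\,\eps\|E\|_F$.

For (ii), $\phi$ is quadratic in $M$ with gradient $G$. So
$\phi_{t+1}-\phi_t\le\ip GY+\|Y\|_F^2$ for $Y=M_{t+1}-M_t$. The hypothesis
gives $h\|G\|_2\le1$ and $9h\|Z\|_2^2\le1$. Hence $\ip GY\le-h\|GZ\|_F^2$ and
$\|Y\|_F^2\le9h^2\|Z\|_2^2\|GZ\|_F^2\le h\|GZ\|_F^2$.

For (iii), rotate $Z$ so that $O=I$ is optimal. Then $[Z^\star,0]^\top Z$ is
positive semidefinite. Write $Z=[Z_a,Z_b]$, where $Z_a$ has $r$ columns. We get
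$Z^{\star\top}Z_b=0$ and $Z^{\star\top}Z_a\succeq0$. Put $V_a=Z_a-Z^\star$ and
$V=[V_a,Z_b]$, so that $\psi=\|V\|_F^2$.

We first show that $\|V_a\|_2^2\le3\|E\|_2$. Write $Z^\star=U_+\Lambda^{1/2}$
with $\Lambda=2\Sigma$, and set $\Omega=U_+^\top Z_a\Lambda^{-1/2}\succeq0$.
Then
\[
 U_+^\top EU_+=\Omega\Lambda\Omega-\Lambda,\qquad
 U_+^\top V_aV_a^\top U_+=(\Omega-I)\Lambda(\Omega-I).
\]
Work in an eigenbasis of $\Omega$, with eigenvalues $\omega_i$. On each of the
index sets $\{\omega_i<1\}$ and $\{\omega_i>1\}$, the second matrix is, up to
sign, the first multiplied entrywise by
\[
 \frac{(\omega_i-1)(\omega_j-1)}{|\omega_i\omega_j-1|}.
\]
A geometric series shows that this multiplier is positive semidefinite, and its
diagonal is at most $1$. By Schur's theorem it does not increase the operator
norm. Rows with $\omega_i=1$ vanish in the second matrix. The norm of a
positive semidefinite matrix is at most the sum of the norms of its two
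diagonal blocks, so $\|P_+V_a\|_2^2\le2\|E\|_2$. Finally,
$\|(I-P_+)V_a\|_2^2\le\|(I-P_+)M(I-P_+)\|_2\le\|E\|_2$.

Next, $E=(Z_aZ_a^\top-M_+)+Z_bZ_b^\top$, and the two summands have inner
product $\|Z_a^\top Z_b\|_F^2\ge0$. So each has Frobenius norm at most
$\|E\|_F$, and $\ip E{Z_bZ_b^\top}\ge0$. For optimally aligned $D\times r$
factors, \cite[Lemma~5.4]{tu} states that
\[
 \|Z_a-Z^\star\|_F^2\le
 \frac{\|Z_aZ_a^\top-Z^\star Z^{\star\top}\|_F^2}
      {2(\sqrt2-1)\,\sigma_r(Z^\star)^2}.
\]
Thus $\|V_a\|_F^2\le\|E\|_F^2/\sigma_r$. Under either alternative in the
hypothesis, $\|V_a\|_2^2\le\sigma_r/64$ and $\|Z\|_2^2\le3\sigma_1$. Therefore
$\|V_aV_a^\top\|_F\le\|E\|_F/8$ and $\|VV^\top\|_F\le2\|E\|_F$. In particular,
$\psi^2\le k\|VV^\top\|_F^2\le4ku$.

The matrix $ZV^\top+VZ^\top=E+VV^\top$ has rank at most $2k$, so
\[
 2\ip{GZ}V=\ip G{E+VV^\top}
 \ge\tfrac78\|E\|_F^2+\ip{M_-}M-3\|E\|_F\big(\delta\|E\|_F+\sqrt{2k}\,\eps\big)
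 \ge\tfrac34u-Ck\eps^2 .
\]
Also $\|M_-Z\|_F^2\le2\sigma_1\ip{M_-}M$, which with \eqref{eq:ripT} gives
$\|GZ\|_F^2\le C\sigma_1(u+k\eps^2)$. Inserting both estimates into
$\psi_{t+1}\le\|V-hGZ\|_F^2$ proves (iii).
\end{proof}

\end{document}
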